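# Bounding and computing the Rabin index of LTL specifications

Claude

*Autonomous unpublished manuscript*

The Rabin index of a specification governs the number of colours that a deterministic parity automaton for it needs. We show that every future-time LTL formula of length $n$ has a Rabin index of at most $\frac54 n^{2.33}$, whereas the standard translations only guarantee an exponential bound. If $\leftrightarrow$ counts as a connective, the index can be $\Omega(n^{1.44})$. We then show that the exact index of a formula can be computed in polynomial space, and that the corresponding decision problem is PSPACE-complete.

Both upper bounds need the specification to be a plain LTL formula written out as a tree. If subformulas may be shared, or if the suffix implication of PSL is added, then comparing the index with a number given in binary is EXPSPACE-complete. In these cases, even approximating it within a factor of $2^{n^\delta}$ is EXPSPACE-hard for some $\delta>0$.

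## 1 Introduction

A common way to synthesize a reactive system from linear-time temporal logic (LTL) is to translate the specification to a deterministic parity automaton and to solve the resulting game. The number of colours of the automaton determines the number of nested fixed points in a symbolic solution of the game. Specialised approaches keep this number constant. Generalised reactivity(1) synthesis (Piterman et al., 2006) needs three colours. Ehlers (2010) showed that five colours suffice for specifications

$$(a_1\wedge\ldots\wedge a_{n_a})\to(g_1\wedge\ldots\wedge g_{n_g})$$

whose assumptions and guarantees have Rabin index one. He also showed that constructions of this kind do not extend to higher indices unless P = NP.

The Rabin index is a property of the language and is not visible in the syntax of a formula. This raises two questions. How large can the index of an LTL formula be? And how hard is it to determine?

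For the first question, the published upper bounds that we know of are exponential. The translation by Esparza et al. (2020) uses up to $2^n$ Rabin pairs, and the one by Ehlers and Khalimov (2024) comes with a bound of $2^{O(n)}$ colours.

For the second question, the usual method, which is also the one proposed by Ehlers (2010), is to determinise first. The index of a deterministic automaton can then be read off its loop structure (Wagner, 1979; Krishnan et al., 1995), in polynomial time in the case of parity automata (Niwiński and Walukiewicz, 1998; Carton and Maceiras, 1999). This takes doubly-exponential time overall. Kupferman and Vardi (2005) showed that the related question of whether a formula has a deterministic Büchi automaton is PSPACE-hard and in EXPSPACE. These are still the bounds used by Benerecetti et al. (2026).

In this paper, we prove that the Rabin index of an LTL formula is polynomial in its length and can be computed in polynomial space. No restriction on the index or on the nesting of operators is needed. Determining the optimal number of colours is thus no harder than checking satisfiability.

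We also show that these results do not survive two common extensions. Sharing subformulas and adding regular expressions by suffix implication both leave the complexity of satisfiability and of synthesis unchanged. Either of them, however, makes the index problem EXPSPACE-complete. As PSPACE $\neq$ EXPSPACE, this difference holds unconditionally.

Our proofs use several known ideas. We characterise the index by the flowers of Niwiński and Walukiewicz (1998), and we use chains of idempotents as in Carton and Perrin (1997). Simplifying subformulas according to their behaviour in the limit goes back to Esparza et al. (2020). What we add is an amortised count of how often such simplifications can change along a flower. The hardness proof uses fingerprints (Lipton, 1990) and the sum-check technique (Lund et al., 1992). Its first step is a scaled-up relative of the inapproximability result for intersections of finite automata by Condon et al. (1995).

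Section 2 fixes the notation. Section 3 proves the polynomial bound, and Section 4 gives the algorithm. Section 5 contains the negative results, and Section 6 relates our findings to generalised Rabin(1) synthesis. We conclude in Section 7.

## 2 Preliminaries

**Automata** A deterministic parity automaton accepts a word if the highest colour occurring infinitely often along its run is even. The *Rabin index* of an $\omega$-regular language is the least number of pairs of a deterministic Rabin automaton for it, which is 0 for the empty language. It is well-known that the index is at most $k$ if and only if the language has a deterministic parity automaton with colours in $\{1,\ldots,2k+1\}$.

**Specifications** We consider three formalisms, all interpreted over $(2^{AP})^\omega$.

- An *LTL formula* is built from atomic propositions and the constants true and false by negation, arbitrary binary Boolean connectives, and $X$, $F$, $G$ and $U$. Its *length* is the number of nodes of its syntax tree.
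- An *LTL circuit* is an LTL formula given as a directed acyclic graph, so that subformulas can be shared. Its size is its number of nodes.
- An *extended formula* is a syntax tree that may also contain the *suffix implication* $\{\rho\}\mapsto\psi$ of the property specification language PSL. Here, $\rho$ is a regular expression built from propositional formulas by union, concatenation and star, and it counts towards the size. The implication holds at position $t$ of $w$ if $\psi$ holds at every $t'\ge t$ for which $w_t\ldots w_{t'}$ matches $\rho$.

The Rabin index of a specification is that of its set of models.

In all three cases, a specification of size $n$ has a non-deterministic Büchi automaton whose states are bit strings of length polynomial in $n$. Its initial states, accepting states and transitions can be recognised in polynomial space (Vardi and Wolper, 1994; Bustan et al., 2005).

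**Flowers** An *$(\iota,\kappa)$-flower* of a language $L$ consists of a finite word $u$ and non-empty finite words $v_\iota,\ldots,v_\kappa$, called *petals*, such that for all sequences $j_1j_2\ldots\in\{\iota,\ldots,\kappa\}^\omega$,

$$u\,v_{j_1}v_{j_2}\ldots\in L\quad\text{if and only if}\quad\limsup_t j_t\text{ is even.}$$

**Fact 1** (Wagner, 1979; Niwiński and Walukiewicz, 1998). *An $\omega$-regular language has a deterministic parity automaton with colours in $\{\iota,\ldots,\kappa\}$ if and only if it has no $(\iota+1,\kappa+1)$-flower.*

This is usually stated for loops through a common state of a deterministic automaton. The labels of such loops form a flower in our sense. Conversely, an $(\iota+1,\kappa+1)$-flower would turn an automaton with colours in $\{\iota,\ldots,\kappa\}$ into one for the parity condition over $\{\iota+1,\ldots,\kappa+1\}$, contradicting the strictness of the index hierarchy.

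In particular, for $k\geq1$, the Rabin index is at least $k$ if and only if there is a $(0,2k-2)$-flower.

## 3 Bounding the Rabin index of an LTL formula

Let $\varphi$ be an LTL formula of length $n$. We replace $F\psi$ by $\mathrm{true}\,U\,\psi$ and $G\psi$ by $\neg(\mathrm{true}\,U\,\neg\psi)$. The resulting tree has at most $n$ leaves. In this section, a subformula is a node of this tree. For every binary node, we fix an argument with the smaller number of leaves, breaking ties arbitrarily, and call it *light*. The other argument is *heavy*.

Consider a flower of $\varphi$ with prefix $u$ and $T$ petals, which we renumber in order as $v_1,\ldots,v_T$. Let $N$ exceed the nesting depth of temporal operators in $\varphi$, and set

$$x_1=v_1,\qquad x_{i+1}=x_i^N\,v_{i+1},\qquad y_i=x_i^\omega .$$

We call $1,\ldots,T$ the *stages*, and a passage from stage $i$ to stage $i+1$ a *step*. For $i<j$, the words $y_i$ and $y_j$ share the prefix $x_i^N$. The truth value of $\varphi$ on $u\,y_i$ changes in every step. Our aim is to bound the number of steps.

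### 3.1 Simplifying the formula at a stage

We say that a subformula $\alpha\,U\,\beta$ is *collapsed* at stage $i$ in the following two cases:

- $\alpha$ is light and holds at all positions of $y_i$. Then $\alpha\,U\,\beta$ holds everywhere in $y_i$ if $\beta$ holds somewhere in $y_i$, and nowhere otherwise.
- $\beta$ is light and holds at no position of $y_i$. Then $\alpha\,U\,\beta$ holds nowhere in $y_i$.

Otherwise, the subformula is *open* at stage $i$. Subformulas of all other types are always open.

The *reduct* $[\chi]_i$ of a subformula $\chi$ is the following formula. A leaf is its own reduct. If $\chi$ is collapsed, then $[\chi]_i$ is the constant truth value that $\chi$ has on $y_i$. If $\chi$ is an open inner node, then $[\chi]_i$ is the operator of $\chi$ applied to the reducts of its arguments. No further simplification is made, and reducts are compared syntactically.

**Lemma 2.** *Let $\chi$ have temporal nesting depth $e$, let $i<j$, and let $[\chi]_i=[\chi]_j$. Then $\chi$ has the same truth value in $y_i$ and in $y_j$ at every position $t<(N-e)|x_i|$.*

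*Proof.* We use induction on $\chi$. For leaves, the claim follows from the common prefix. If $\chi$ is collapsed at one of the two stages, then it is collapsed at both, with the same constant value.

Otherwise, each argument of $\chi$ has the same reduct at both stages, so the induction hypothesis applies to it. This settles the Boolean connectives and $X$. Let $\chi=\alpha\,U\,\beta$. As $\chi$ is open at stage $i$ and $y_i$ has period $|x_i|$, there is a position $t'$ of $y_i$ with $t\le t'<t+|x_i|$ at which $\alpha$ fails or $\beta$ holds. The values of $\alpha$ and $\beta$ at $t,\ldots,t'$ therefore determine the value of $\chi$ at $t$. They are the same in both words because $t'<(N-e+1)|x_i|$. □

The lemma has two consequences.

**(A)** If $i<j$ and $[\chi]_i=[\chi]_j$, then every truth value that $\chi$ takes somewhere in $y_i$ is also taken somewhere in $y_j$. Indeed, it is taken at some position below $|x_i|$.

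**(B)** In every step, the reduct of some subformula changes. Indeed, the truth value of $\varphi$ on $u\,y$ is determined by $u$ and by the set of subformulas that hold at position 0 of $y$. If no reduct changed, this set would be the same for $y_i$ and $y_{i+1}$.

### 3.2 Counting the changes

Let $C(\chi)$ be the number of steps in which the reduct of $\chi$ or of one of its subformulas changes. An until operator can roughly double this number, so a direct induction only gives an exponential bound. However, the heavy argument causes such additional changes only while the operator is collapsed, and a collapsed operator passes just one bit to its parent. We therefore also measure how much a subformula passes on beyond one bit.

For an interval $J$ of stages, let $d(\chi,J)$ be the number of different reducts of $\chi$ in $J$. We define the *surplus* of $\chi$ as

$$S(\chi)=\max_{\mathcal J}\sum_{J\in\mathcal J}\big(d(\chi,J)-2\big),$$

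where $\mathcal J$ ranges over all families of pairwise disjoint intervals, including the empty family. Thus $S(\chi)\ge0$, and $\chi$ has at most $S(\chi)+2$ different reducts in total. We set $\Phi(\chi)=C(\chi)+S(\chi)+\frac52$.

**Lemma 3.** *If $\chi$ is a binary node with heavy argument $\eta$ and light argument $\lambda$, then $\Phi(\chi)\le\Phi(\eta)+4\,\Phi(\lambda)$.*

*Proof.* We call a step a *cut* if it is counted in $C(\lambda)$ or if $\chi$ switches between open and collapsed in it. Let $R$ be the number of cuts.

*Bounding $R$.* Whether an until node is open depends only on whether $\lambda$ takes a certain truth value somewhere. Suppose that $\chi$ switches in a step that keeps the reduct of $\lambda$. By (A), it switches from collapsed to open, and it is open at all later stages with this reduct of $\lambda$. So there is at most one such step for each reduct of $\lambda$, and

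$$R\le C(\lambda)+S(\lambda)+2=\Phi(\lambda)-\tfrac12. \tag{1}$$

*Bounding $C(\chi)$.* Let $\mathcal K$ be the family of maximal intervals in which $\chi$ is collapsed. Two consecutive such intervals are separated by at least two cuts, so $2|\mathcal K|\le R+2$.

Consider a step that is counted in $C(\chi)$, is not counted in $C(\eta)$, and is not a cut. In this step, the reduct of $\chi$ changes while those of its arguments do not. Hence the step lies inside some $J\in\mathcal K$, and $\chi=\lambda\,U\,\eta$. Within $J$, the reduct of $\chi$ states whether $\eta$ holds somewhere. By (A), there is again at most one such step for each reduct of $\eta$. Therefore,

$$C(\chi)\le C(\eta)+R+\sum_{J\in\mathcal K}d(\eta,J)\le C(\eta)+2R+2+\sum_{J\in\mathcal K}\big(d(\eta,J)-2\big). \tag{2}$$

*Bounding $S(\chi)$.* Take a family that attains $S(\chi)$ and split its intervals at all cuts. This increases the number of intervals by at most $R$ and does not decrease the sum of the values $d(\chi,J)$.

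A piece $J$ in which $\chi$ is collapsed has $d(\chi,J)\le2$. In a piece in which $\chi$ is open, the reduct of $\lambda$ is fixed, so $d(\chi,J)=d(\eta,J)$. Writing $\mathcal O$ for the family of open pieces, we get

$$S(\chi)\le 2R+\sum_{J\in\mathcal O}\big(d(\eta,J)-2\big). \tag{3}$$

The intervals in $\mathcal K\cup\mathcal O$ are pairwise disjoint, so the last sums in (2) and (3) add up to at most $S(\eta)$. Hence $\Phi(\chi)\le\Phi(\eta)+4R+2$, and the claim follows from (1). □

Let $\theta=\log_2 5<2.33$. We claim that $\Phi(\chi)\le\frac52 a^\theta$ for every subformula $\chi$ with $a$ leaves. Leaves have $\Phi=\frac52$, and the operators $\neg$ and $X$ change neither $C$ nor $S$. For binary nodes, we combine Lemma 3 with

$$a^\theta+4b^\theta\le(a+b)^\theta\qquad\text{for } a\ge b>0.$$

This inequality holds because $(s+1)^\theta-s^\theta$ is increasing in $s$ and equals 4 for $s=1$.

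By (B), we now have $T-1\le C(\varphi)\le\frac52n^\theta-\frac52$. So no flower of $\varphi$ has more than $\frac52n^\theta-\frac32$ petals. With Fact 1, this proves our first result.

**Theorem 4.** *Every LTL formula of length $n$ has a Rabin index of at most $\frac54 n^{\log_2 5}$. It has a deterministic parity automaton with at most $\frac52 n^{\log_2 5}$ colours.*

### 3.3 A superlinear example

**Proposition 5.** *For infinitely many $n$, there is an LTL formula of length $n$ that uses the connective $\leftrightarrow$ and has Rabin index $\Omega(n^{1.44})$.*

*Proof.* Let $\psi_0=GF\,p$, and for $j\ge1$, let

$$\psi_j=(GF\,q)\leftrightarrow GF\Big(p\wedge\bigwedge_{i=0}^{j-2}(a_i\leftrightarrow\psi_i)\Big).$$

Here, $p$, $q$ and the $a_i$ are fresh, and the copies of the $\psi_i$ use pairwise disjoint propositions. The truth value of $\psi_j$ depends only on the set of letters that occur infinitely often. We show by induction that, starting from the set $\{\emptyset\}$, we can add $2^j$ letters one at a time so that each of them flips $\psi_j$.

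This is clear for $j=0$. For $j\geq1$, a reflected Gray code visits all $2^{j-1}$ valuations of $\psi_0,\ldots,\psi_{j-2}$ from any given starting point and flips $\psi_i$ exactly $2^i$ times. We follow this code using the letters from the induction hypothesis. A letter for one copy looks like $\emptyset$ to the other copies and does not contain $p$.

At each valuation, we also add the letter that contains $p$ and spells this valuation on the $a_i$. This makes the right-hand side of $\psi_j$ true, and the next move of the Gray code makes it false again. Finally, we add $\{q\}$. This gives $2^{j-1}+(2^{j-1}-1)+1=2^j$ flips.

Listing each of the $2^j+1$ sets of letters as a word yields a flower, so the index is at least $2^{j-1}$. The lengths satisfy $|\psi_j|=|\psi_{j-1}|+|\psi_{j-2}|+O(1)$. Hence $|\psi_j|=O(\phi^j)$ for the golden ratio $\phi$, and $\log_\phi2>1.44$. □

## 4 Computing the Rabin index in polynomial space

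A flower makes a statement about infinitely many words, and its petals may be too long to store. We now show that a flower can be certified by quadratically many states of non-deterministic automata.

Let $\mathcal A_0$ and $\mathcal A_1$ be Büchi automata for a language $L$ and its complement. An *$(\iota,\kappa)$-certificate* consists of a finite word $u$, non-empty finite words $v_\iota,\ldots,v_\kappa$, and states $p_{i,j}$ of $\mathcal A_{i\bmod2}$ for all $\iota\le i\le j\le\kappa$, such that:

1. $u$ leads from an initial state to $p_{i,\kappa}$;
2. $v_l$ leads from $p_{i,j}$ to itself whenever $l\le j$;
3. $v_j$ leads from $p_{i,j}$ to $p_{i,j-1}$ whenever $j>i$;
4. $v_i$ leads from $p_{i,i}$ to itself through an accepting state.

Intuitively, $p_{i,j}$ is the state to be in if the highest petal that occurs infinitely often is $i$ and the highest petal still to come is $j$.

### 4.1 Correctness of the certificates

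**Lemma 6.** *The language $L$ has an $(\iota,\kappa)$-flower if and only if there is an $(\iota,\kappa)$-certificate.*

*Proof.* Given a certificate, let $z_j=v_jv_{j-1}\ldots v_\iota$. The word $z_j$ loops at $p_{i,l}$ for all $l\ge j$, and it leads from $p_{i,j}$ to $p_{i,l}$ for all $i\le l\le j$. Moreover, $z_i$ loops at $p_{i,i}$ through an accepting state.

Take a sequence $j_1j_2\ldots$ with limit superior $i$, and let $m_t=\max_{s\ge t}j_s$. The automaton $\mathcal A_{i\bmod 2}$ has a run on $u\,z_\kappa z_{j_1}z_{j_2}\ldots$ that is in $p_{i,m_t}$ before reading $z_{j_t}$, because $m_{t+1}<m_t$ implies $j_t=m_t$. Eventually $m_t=i$, and $z_i$ is read infinitely often, so the run can be chosen to be accepting. Thus $u\,z_\kappa$ and $z_\iota,\ldots,z_\kappa$ form a flower.

Conversely, let $u$ and $v_\iota,\ldots,v_\kappa$ form a flower. We write $x\approx x'$ if the two words connect the same pairs of states in both automata, and also connect the same pairs through an accepting state. This is a congruence of finite index, so there is an $N\ge1$ with $x^Nx^N\approx x^N$ for all $x$. Let

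$$x_\iota=v_\iota^N,\qquad x_{j+1}=(x_j\,v_{j+1}\,x_j)^N .$$

For $l\le j$, the word $x_j$ starts and ends with $x_l$. Hence $x_jx_l\approx x_lx_j\approx x_j$.

*Claim.* If $x_j$ leads from $p$ to $q$, then there is a state $r$ such that $x_j$ leads from $p$ to $r$ and from $r$ to $q$, and every $x_l$ with $l\le j$ loops at $r$.

We prove the claim by induction on $j$. As $x_j$ is equivalent to all of its positive powers, the pigeonhole principle yields a state $r'$ such that $x_j$ leads from $p$ to $r'$, from $r'$ to $r'$, and from $r'$ to $q$. If $j=\iota$, we take $r=r'$.

Otherwise, the equivalent word $x_jx_{j-1}x_j$ also loops at $r'$. We apply the induction hypothesis to the middle part of this loop and obtain a state $r$ at which all $x_l$ with $l<j$ loop. The word $x_j$ leads from $r'$ to $r$ and back. Hence it also leads from $p$ to $r$, from $r$ to $r$, and from $r$ to $q$. This proves the claim.

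We now build a certificate with the words $u\,x_\kappa$ and $x_\iota,\ldots,x_\kappa$. Fix $i$. The word $u\,x_\kappa x_i^\omega$ is accepted by $\mathcal A_{i\bmod2}$. So $u\,x_\kappa$ leads to a state $f$ at which $x_i$ loops through an accepting state. Let $p_{i,i}$ be the state that the claim provides for this loop. It satisfies Condition 2, it satisfies Condition 4 by a detour through the loop at $f$, and it is reached by $u\,x_\kappa$.

Since $u\,x_\kappa\approx u\,x_\kappa\cdot x_\kappa x_{\kappa-1}\ldots x_{i+1}$, the latter word also labels a path from an initial state to $p_{i,i}$. For $j>i$, we apply the claim to the part of this path that reads the factor $x_j$ after $u\,x_\kappa$, and call the resulting state $p_{i,j}$. Condition 2 holds by the claim. Condition 1 follows from $x_\kappa x_\kappa\approx x_\kappa$, and Condition 3 from $x_jx_{j-1}\approx x_j$. □

### 4.2 The algorithm

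To search for a certificate, we guess the $O(\kappa^2)$ states. We then guess the words one after the other, letter by letter, together with the $O(\kappa^2)$ paths that each of them has to label. For every path, we only store its current state and whether it has seen an accepting state.

We apply this procedure to the automata from Section 2 for a specification and its negation, and we remove the non-determinism by Savitch's theorem. With Fact 1 and Lemma 6, this gives the following.

**Proposition 7.** *For an LTL formula, LTL circuit or extended formula of size $n$, the existence of a deterministic parity automaton with colours in $\{\iota,\ldots,\kappa\}$ can be decided in space polynomial in $n+\kappa$.*

**Theorem 8.** *The Rabin index of an LTL formula can be computed in polynomial space. Deciding whether it is at most a given number is PSPACE-complete.*

*Proof.* By Theorem 4, it suffices to apply Proposition 7 to the colour sets $\{1,\ldots,2k+1\}$ with $k\le\frac54n^{2.33}$.

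For hardness, we reduce from LTL unsatisfiability, which is PSPACE-complete (Sistla and Clarke, 1985). Given $\psi$, consider $\psi\wedge(GFa\to GFb)$ for fresh propositions $a$ and $b$. If $\psi$ is unsatisfiable, the index is 0. Otherwise, $\psi$ has a model $uv^\omega$. The three words $v$, $v$ with $a$ added everywhere, and $v$ with $b$ added everywhere are then the petals of a $(0,2)$-flower, so the index is at least 2. □

## 5 On extending the results to shared subformulas and regular expressions

Proposition 7 holds for all three formalisms, but Theorem 4 only covers plain LTL formulas. This restriction cannot be lifted.

**Theorem 9.** *For LTL circuits, and likewise for extended formulas, deciding whether the Rabin index is at most a number $k$ given in binary is EXPSPACE-complete. Furthermore, there is a $\delta>0$ such that for specifications of size $n$ and $k\geq1$, it is EXPSPACE-hard to distinguish an index of at most $k$ from an index of at least $2^{n^\delta}k$.*

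Membership follows from Proposition 7. For hardness, we first express the correctness of a computation by exponentially many small tests. We then build a specification whose index counts how many tests a single purported computation can pass.

### 5.1 Checking a computation by small tests

A *table* maps addresses to data, both of which are bit strings of fixed length. A *transcript* is a non-empty finite sequence of tables.

A *verifier* is given by Boolean circuits that take a string $r\in\{0,1\}^m$. One circuit computes a list of addresses from $r$, and the entries of a table at these addresses form its *view*. Three further circuits evaluate predicates on $r$ and views:

- *First* is applied to the first table.
- *Step* is applied to every two consecutive tables.
- *Last* is applied to the last table.

The transcript *passes* $r$ if all of these checks succeed.

**Lemma 10.** *Let $K$ be in EXPSPACE. From an input $z$, we can compute in polynomial time a verifier with $m\ge|z|$ and the following properties. If $z\in K$, some transcript passes all $r$. If $z\notin K$, every transcript passes at most $2^{m-|z|}$ strings $r$.*

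*Proof.* We construct a deterministic Turing machine that has $z$ built into its control and reaches an accepting state if and only if $z\in K$. It works on a binary tape with $2^\ell$ cells that are initially zero, where $\ell$ is polynomial in $|z|$.

Let $\mathbb F$ be the field with $2^f$ elements for $f=|z|+\lceil\log_2\ell\rceil$. We set $m=\ell f$ and read $r$ as $(r_1,\ldots,r_\ell)\in\mathbb F^\ell$. For a cell $h\in\{0,1\}^\ell$, let

$$\chi_h(r)=\prod_{j=1}^{\ell}\big(h_jr_j+(1-h_j)(1-r_j)\big).$$

The *extension* of a tape is the sum of the $\chi_h$ over all cells $h$ that hold a 1. It is multilinear and agrees with the tape on $\{0,1\}^\ell$.

A table holds the following data:

- a control state $q$, a head position $h$, and a claimed bit $b$ under the head;
- a value $y(r)\in\mathbb F$ for every $r$;
- a polynomial $P_j$ of degree at most one for every $j\le\ell$ and every prefix $(r_1,\ldots,r_{j-1})$.

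The view for $r$ consists of $(q,h,b)$, the value $y(r)$, and the $\ell$ polynomials for the prefixes of $r$.

*First* checks that $q$ and $h$ are initial and that $y(r)=0$. *Last* checks that $q$ is accepting. *Step* simulates one move from $(q,h,b)$, which writes some bit $b^+$. It checks that the next table has the resulting state and head position, and that its value at $r$ is $y(r)+(b^+-b)\chi_h(r)$. It also checks that

$$P_1(h_1)=b,\qquad P_{j+1}(h_{j+1})=P_j(r_j)\ \text{ for } j<\ell,\qquad P_\ell(r_\ell)=y(r).$$

If $z\in K$, we write down the accepting run. In each table, we let $y$ be the extension $Y$ of the current tape and use the polynomials

$$P^*_j(\xi)=Y(r_1,\ldots,r_{j-1},\xi,h_{j+1},\ldots,h_\ell).$$

This transcript passes all $r$.

Now let $z\notin K$, and consider a transcript that passes at least one $r$. The triples $(q,h,b)$ do not depend on $r$ and cannot describe the actual run. So there is a first table whose claimed bit is wrong, and it is not the last table. Let $Y$ be the extension of the actual tape at this time, and define the $P_j^*$ as above.

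For every $r$ that is passed, the earlier checks ensure that $y(r)=Y(r)$. As $b$ is wrong, we have $P_1\ne P_1^*$. For the largest $j$ with $P_j\ne P_j^*$, the checks give $P_j(r_j)=P^*_j(r_j)$. Both polynomials depend only on $r_1,\ldots,r_{j-1}$, and two different polynomials of degree at most one agree in at most one point. Summing over $j$, the fraction of strings passed is at most $\ell/|\mathbb F|\le2^{-|z|}$. □

### 5.2 Counting the tests with the Rabin index

We use propositions $\mathit{rec}$ and $\mathit{new}$, propositions for the bits of an address and a datum, and propositions $t_0,\ldots,t_m,a_0,\ldots,a_{m-1}$.

A position with $\mathit{rec}$ is a *separator*, and a separator with $\mathit{new}$ is a *marker*. The positions strictly between two consecutive separators define a table. Its entry at an address is the bitwise conjunction of the data at the positions carrying this address, which is all ones if there is no such position. The tables between two consecutive markers form a transcript.

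The formulas

$$\gamma_j=GF\Big(t_j\wedge\bigwedge_{i<j}(a_i\leftrightarrow\gamma_i)\Big),\qquad 0\le j\le m,$$

together form a circuit of size $O(m^2)$. Their truth values on a word $w$ do not depend on the position. We read these values as a binary number $c(w)=c_0\ldots c_m$, with $c_0$ as the most significant bit.

This number depends only on the set of letters that occur infinitely often in $w$, and it cannot decrease when this set grows. Indeed, the first bit that changes tests for the same letters as before, so it changes from 0 to 1.

Let $L$ be the set of words $w$ such that

- $w$ starts with a marker and contains infinitely many markers,
- the last bit $c_m$ of $c(w)$ is 1, and
- every transcript in $w$ passes $r(w)=c_0\ldots c_{m-1}$.

To describe $L$ by a circuit, we use the abbreviations

$$\mathrm{all}(\psi)=X\neg\big(\neg\mathit{rec}\ U\,(\neg\mathit{rec}\wedge\neg\psi)\big),\qquad \mathrm{next}(\psi)=X\neg\big(\neg\mathit{rec}\ U\,(\mathit{rec}\wedge\neg\psi)\big).$$

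The first states that $\psi$ holds at all positions strictly between the current one and the next separator. The second states that $\psi$ holds at the next separator, if there is one.

At a separator, bit $s$ of the entry at address $A$ of the following table is $\mathrm{all}(\mathit{address}=A\to\mathit{data}_s)$. We feed $\gamma_0,\ldots,\gamma_{m-1}$ to the verifier as $r$ and thereby obtain circuits for the bits of the view $V$. Then $L$ is described by the conjunction of $\mathit{rec}\wedge\mathit{new}$, $GF(\mathit{rec}\wedge\mathit{new})$, $\gamma_m$, and

$$\begin{aligned}&G\big(\mathit{rec}\wedge\mathit{new}\to\mathit{First}(V)\big),\\ &G\big(\mathit{rec}\wedge\mathrm{next}(\mathit{new})\to\mathit{Last}(V)\big),\\ &G\big(\mathit{rec}\wedge\neg\mathrm{next}(\mathit{new})\to\mathit{Step}(V,\mathrm{next}(V))\big),\end{aligned}$$

where $\mathrm{next}$ is applied to $V$ bit by bit. This LTL circuit can be computed in polynomial time.

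**Lemma 11.** *If some transcript passes all $r$, then $L$ has a Rabin index of at least $2^m$. If every transcript passes at most $M$ strings, then the index is at most $M$.*

*Proof.* For a bit string $p$ of length $j\le m$, let $\langle p\rangle$ be the letter that contains $t_j$, spells $p$ on $a_0,\ldots,a_{j-1}$, has all data bits set, and contains nothing else. For $c\in\{0,1\}^{m+1}$, let

$$\Lambda_c=\{\langle p\rangle \mid p\,1\,0^{m-|p|}\le c\}.$$

These sets grow with $c$. For a proper prefix $p$ of $c$, we have $\langle p\rangle\in\Lambda_c$ if and only if the next bit of $c$ is 1.

Suppose that some transcript passes all $r$. We encode it by a finite word that starts with a marker and uses no $t_j$. Let $v_c$ be this word followed by the letters of $\Lambda_c$, which do not affect any table. An infinite product $w$ of such words whose indices have limit superior $c$ satisfies $c(w)=c$. It is therefore in $L$ if and only if $c$ is odd. After shifting the indices by one, this is a $(1,2^{m+1})$-flower, so the index is at least $2^m$.

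For the second statement, take a $(0,2k-2)$-flower of $L$. Let $x_0=v_0$, $x_{i+1}=x_i^2v_{i+1}$, and $w_i=u\,x_i^\omega$. As $w_0\in L$, the word $x_0$ contains a marker. Hence all $w_i$ start with a marker and contain infinitely many. Every transcript of $w_i$ occurs between two markers of $u\,x_i^2$, and so it also occurs in all $w_l$ with $l>i$. Furthermore, $c(w_i)$ is non-decreasing in $i$.

Suppose that $r(w_i)=r(w_l)$ for even $i<l$. Both words are in $L$, so $c(w_i)=c(w_l)$, and thus $c(w_{i+1})=c(w_l)$. Since all transcripts of $w_{i+1}$ occur in $w_l$, we get $w_{i+1}\in L$, which is a contradiction.

So the $k$ strings $r(w_i)$ for even $i$ are distinct. The first transcript of $w_0$ passes all of them, which shows that $k\le M$. □

### 5.3 Replacing sharing by suffix implication

**Lemma 12.** *From the circuit for $L$, we can compute in polynomial time an extended formula with the same Rabin index.*

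*Proof.* We rewrite the Boolean connectives in terms of $\wedge$, $\vee$ and $\neg$, and we treat $G$, $F$, $\mathrm{all}$ and $\mathrm{next}$ as single gates. By adding the dual of every gate, we push the negations to the inputs.

Every gate is now a literal, or it is *universal* or *existential* with respect to one of the expressions

$$\rho\in\{\varepsilon,\ \mathrm{true}^*,\ (\neg\mathit{rec})(\neg\mathit{rec})^*,\ (\neg\mathit{rec})^*\mathit{rec}\}.$$

A universal gate holds at $t$ if all of its inputs hold at all $t'\geq t$ for which $w_{t+1}\ldots w_{t'}$ matches $\rho$. An existential gate holds if some input holds at some such $t'$. We number the gates $1,\ldots,s$ so that the literals are $1,\ldots,s_0$, inputs precede the gates that use them, and $s$ is the output.

Let $\sigma_1,\ldots,\sigma_s$ be fresh propositions. Let $\pi$ be the morphism that replaces each letter $x$ by the block $(x\cup\{\sigma_s\})\ldots(x\cup\{\sigma_1\})$. We construct formulas $\vartheta_j$ with the following property: for all $i\le j$, the formula $\vartheta_j$ holds at the $\sigma_i$-position of block $t$ of $\pi(w)$ if and only if gate $i$ holds at position $t$ of $w$.

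For $j=s_0$, a propositional formula suffices. For a later gate $j$ with expression $\rho$ and set of inputs $I$, let $\hat\rho$ result from $\rho$ by replacing each propositional formula $P$ with $(\sigma_s\wedge P)(\neg\sigma_s)^*$. Set

$$\rho_j=\sigma_j\,(\neg\sigma_s)^*\,\hat\rho\,\Big(\bigvee_{i\in I}\sigma_i\Big).$$

From a $\sigma_j$-position, the matches of $\rho_j$ end exactly at the positions that hold the values inspected by gate $j$. We define

$$\vartheta_j=\{(\neg\sigma_j)\cup\rho_j\}\mapsto\vartheta_{j-1}\qquad\text{or}\qquad\vartheta_j=\neg\big(\{(\neg\sigma_j)\cup\rho_j\}\mapsto\neg\vartheta_{j-1}\big)$$

for a universal or an existential gate, respectively. At a position without $\sigma_j$, the only match is the current letter, so $\vartheta_j$ agrees with $\vartheta_{j-1}$ there. This establishes the property.

As $\vartheta_{j-1}$ occurs only once in $\vartheta_j$, the formula $\vartheta_s$ has size $O(s)$. We conjoin it with an LTL formula of polynomial length stating that the word consists of well-formed blocks. The result describes $\pi(L)$.

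The morphism $\pi$ maps flowers of $L$ to flowers of $\pi(L)$. Conversely, a deterministic parity automaton for $L$ with colours in $\{1,\ldots,2k+1\}$ yields one for $\pi(L)$ that uses colour 1 inside blocks and in a sink for malformed words. So both languages have the same index. □

*Proof of Theorem 9.* Fix an EXPSPACE-complete language $K$, and let $k=2^{m-|z|}$. By Lemmas 10 to 12, both the circuit and the extended formula have an index of at least $2^{|z|}k$ if $z\in K$, and of at most $k$ otherwise. Their size $n$ is polynomial in $|z|$, so $|z|\ge n^\delta$ for some fixed $\delta>0$ and all $|z|\ge2$. As EXPSPACE is closed under complement, the theorem follows. □

## 6 On the consequences for generalised Rabin(1) synthesis

The results above bear on the approach of Ehlers (2010) in three ways.

- **Recognising suitable specifications.** Theorem 8 tests the individual conjuncts without determinising them. We can also test whether a whole formula is equivalent to *some* generalised Rabin(1) specification. By Ehlers' construction, such a formula has a deterministic parity automaton with colours in $\{0,\ldots,4\}$. Conversely, the acceptance condition of such an automaton can be written as
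$$\big(FG\,\neg 4\wedge GF(1\vee3)\big)\to\big(FG\,\neg3\wedge GF\,2\big),$$
and both sides are single Rabin pairs. Proposition 7 therefore decides the question in polynomial space.

- **Specifications outside the fragment.** A deterministic parity automaton can be recoloured optimally in polynomial time without changing its transition structure (Carton and Maceiras, 1999). By Theorem 4, this leaves $O(n^{2.33})$ colours for an LTL formula of length $n$, no matter which translation produced the automaton.

- **Named subformulas.** The first part of the proof of Lemma 11 also shows that the circuit $\gamma_m$ of size $O(m^2)$ has an index of at least $2^m$. By Theorem 4, every equivalent LTL formula has length $2^{\Omega(m)}$. In specification languages with macros, the polynomial bound on the number of colours thus only refers to the length after expansion.

## 7 Conclusion

We have shown that LTL formulas need only polynomially many colours and that their exact Rabin index can be computed in polynomial space. With shared subformulas or suffix implication, the index problem becomes EXPSPACE-complete and is hard to approximate.

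Our results concern the number of colours and do not reduce the doubly-exponential number of states. We have not determined the exact growth exponent of the index, which lies between 1.44 and 2.33 when $\leftrightarrow$ is available. Whether Theorems 4 and 8 extend to formulas with past operators is also left open.
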